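# Analysis of Pattern Searches on Quadratics with Relative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies generalized pattern search (GPS) on functions that lie between a positive definite quadratic $q$ with minimum zero and $(1+\varepsilon)q$. We first find the exact noise level below which every run with a large enough initial mesh size converges to the global minimizer. This result is for poll directions of equal length in the metric of $q$ whose cosine measure is not too close to one. For the sphere function in $n\ge2$ variables, coordinate directions, and mesh halving, the level is $8/(9n-8)$. In that setting we then determine how many evaluations one mesh refinement costs, from a random starting point, under the worst noise and the best SEARCH step. For $n^{-2}\ll\varepsilon\ll(\log n)^{-2}$, with high probability and up to a factor $n$, the cost is $\exp((\pi/6+o(1))n\sqrt\varepsilon)$ for deterministic strategies, and $\exp((\pi/12+o(1))n\sqrt\varepsilon)$ in expectation for randomized ones. Polynomial cost therefore ends at $\varepsilon\asymp(\log n/n)^2$, long before convergence fails, even if the SEARCH step is told the minimizer. A GPS instance that polls at a longer range than the mesh size avoids this obstruction on the sphere function.

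**Key words.** pattern search algorithm, relative noise, mesh local optimizer, local search, evaluation complexity

**AMS subject classifications.** 90C56, 90C60, 65K05

## 1. Introduction.

Torczon [16] introduced generalized pattern search (GPS) and analyzed it for smooth objectives. Audet and Dennis [3] based a nonsmooth analysis on *mesh local optimizers*, the iterates at which polling fails and the mesh is refined. Their Example 3.8 applies GPS to $x^2(2+\sin(\pi/x))$, a quadratic with noise that fades near the minimizer. From one chosen starting point, the iterates pass over infinitely many local minimizers and converge to the global one. The theory in [3] certifies only Clarke derivatives at the limit, so it does not say whether this was luck. We ask how much noise of this kind GPS tolerates, and at what cost.

The problem is to minimize $f:\mathbb R^n\to\mathbb R$, where

$$q(x)\le f(x)\le(1+\varepsilon)q(x),\qquad q(x)=\|x-x^*\|_H^2=(x-x^*)^TH(x-x^*),\tag{1.1}$$

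and $H$ is positive definite. The example above has $\varepsilon=2$.

Noise that decays near the minimizer is the setting of implicit filtering. Gilmore and Kelley [8] and Bortz and Kelley [6] gave sufficient smallness conditions for the convergence of stencil-based methods. Tran, Du, and Zhang [17] proved convergence of a smoothing method under quadratically decaying noise of level $O(1/n)$, for fixed conditioning. For approximately convex functions, polynomial algorithms and lower bounds valid for all algorithms appear in [5, 14, 15]. To our knowledge, neither an exact tolerance nor the cost of noise has been determined for GPS. Audet's examples [2] establish tightness of the theory in other respects.

Our first result is an exact convergence threshold, for equal-length directions whose cosine measure is not too close to one. For $H=I$, $n\ge2$, coordinate directions, and mesh halving, it is $\varepsilon=8/(9n-8)$. The same argument shows that the example of [3] converges to zero whenever $|x_0|\le\Delta_0$.

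The main result concerns that coordinate setting and a random starting point. It shows that efficiency is lost near $\varepsilon=n^{-2}$, far below the convergence threshold. The reason is the rule that the mesh may be refined only at a mesh local optimizer. In high dimension, about $\exp(\pi n\sqrt\varepsilon/6)$ mesh points are almost equally close to $x^*$. The noise can order them arbitrarily, and the algorithm must find a local minimum of that order before it may continue. We prove matching upper and lower bounds on the exponent of this cost over all SEARCH strategies, both deterministic and randomized.

The lower bounds use two known ideas from local search on graphs: the separator adversary of Llewellyn, Tovey, and Trick [11], and the hidden path of Aldous [1], whose sampling method also gives our randomized upper bound. Congestion is used for such lower bounds in [7], and Vavasis [18] studied related black-box bounds for continuous minimization. The graphs that arise here are essentially the knapsack graphs of [13]. Counting lattice points by exponential weights is classical [12], and the constant $\pi$ enters as it does in the asymptotics of partitions [9]. All of these arguments are given in full in the form we need.

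Section 2 recalls the algorithm. Section 3 gives the convergence threshold, then the cost of refinement, and then two complementary instances. Section 4 discusses the scope of the results.

## 2. GPS algorithms.

We follow [3]. Let $D$ be a finite positive spanning set whose elements are the images of integer vectors under one nonsingular matrix. Let $\tau>1$ be rational. At iteration $k$ the mesh is $\{x_k+\Delta_kDz:z\in\mathbb Z_+^{|D|}\}$.

**A basic GPS algorithm.** Choose $x_0$ and $\Delta_0>0$. For $k=0,1,\dots$:

- SEARCH: Evaluate $f$ at finitely many mesh points, possibly none, chosen by any strategy.
- POLL: If no value below $f(x_k)$ was found, evaluate $f$ at the points $x_k+\Delta_kd$, for $d$ in a positive spanning set $D_k\subseteq D$. Polling may stop at the first improvement.
- Update: If a lower value was found, let $x_{k+1}$ be the best point found and set $\Delta_{k+1}=\tau^{w_k}\Delta_k$, with an integer $0\le w_k\le w^+$. Otherwise $x_k$ is a *mesh local optimizer*; set $x_{k+1}=x_k$ and $\Delta_{k+1}=\Delta_k/\tau$.

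An *instance* is a rule, deterministic or randomized, that makes all the free choices from the values seen so far. We use one result from the literature: if the iterates are bounded, then $\liminf_k\Delta_k=0$ [3, Proposition 3.4]. Under (1.1) they are bounded, because $q(x_k)\le f(x_0)$.

## 3. Convergence and cost analysis.

Theorem 3.2 gives the convergence threshold. Theorem 3.8, on the cost of refining the mesh, is the main result.

### 3.1. Assumptions.

The following assumptions are invoked as needed.

**A1:** The function $f$ satisfies (1.1) with $\varepsilon>0$.

**A2:** $D_k=D$ for all $k$, and $\|d\|_H=1$ for all $d\in D$.

**A3:** $H=I$, $D=\{\pm e_1,\dots,\pm e_n\}$, $\tau=2$, and $x_0-x^*$ is uniformly distributed on $[-\Delta_0/2,\Delta_0/2]^n$.

Let $c=\min_{\|v\|_H=1}\max_{d\in D}v^THd$ be the cosine measure [10] of $D$ in the metric of $q$. Under A2,

$$\min_{d\in D}q(x+\Delta d)\le q(x)-2c\Delta\sqrt{q(x)}+\Delta^2.\tag{3.1}$$

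### 3.2. The convergence threshold.

The first lemma shows that the mesh cannot become too fine for the current objective value. Put

$$\rho=\sqrt{1+\varepsilon},\qquad p(r)=\frac{\varepsilon}{1+\varepsilon}r^2-2cr+1,\qquad a=\frac{\tau+1}{2\tau c},\qquad b=\frac{\max\{\tau+1,\tau\rho\}}{2c}.$$

**Lemma 3.1.** *Under A1 and A2, suppose that $p(a)<0$, $p(b)<0$, and $f(x_0)\le b^2\Delta_0^2$. Then every run satisfies $f(x_k)\le b^2\Delta_k^2$ for all $k$, and $x_k\to x^*$.*

*Proof.* The inequality is preserved when an improvement is found. Suppose it holds at a mesh local optimizer $x_k$, and let $r=\sqrt{q(x_k)}/\Delta_k\le b$. By (1.1) and (3.1),

$$r^2\le f(x_k)/\Delta_k^2\le\rho^2\min\{r^2,\ r^2-2cr+1\}.$$

Hence $p(r)\ge0$. Since $p$ is convex, it is negative on $[a,b]$, and so $r<a$.

If $r\le1/(2c)$, the right-hand side is at most $\rho^2/(4c^2)$. On $[1/(2c),a]$, the convex function $r^2-2cr+1$ has endpoint values $1/(4c^2)$ and $p(a)+a^2/\rho^2<a^2/\rho^2$. In both cases

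$$f(x_k)/\Delta_k^2\le\max\{\rho^2/(4c^2),a^2\}=b^2/\tau^2,$$

which completes the induction. Since $\liminf_k\Delta_k=0$ and $f(x_k)$ is nonincreasing, $q(x_k)\le f(x_k)\to0$. ∎

**Theorem 3.2.** *Assume A2 and $c^2\le\frac12+\frac1{4\tau}$, and let*

$$\varepsilon^*=\frac{4\tau c^2}{(\tau+1)^2-4\tau c^2}.$$

(i) *If A1 holds with $\varepsilon<\varepsilon^*$, and $\Delta_0\ge2c\sqrt{f(x_0)}/(\tau+1)$, then every run converges to $x^*$.*

(ii) *If $\varepsilon\ge\varepsilon^*$, there are an $f$ satisfying A1, a point $x_0\ne x^*$, and arbitrarily large $\Delta_0$ for which GPS with empty SEARCH steps never leaves $x_0$. If $\varepsilon>\varepsilon^*$, then $f$ can be chosen in $C^\infty$.*

*Proof.* Let $\sigma=\varepsilon^*/(1+\varepsilon^*)=1/(\tau a^2)$, and note that $1/a+1/(\tau a)=2c$.

(i) The bound on $c$ says that $1+\varepsilon^*\le(1+1/\tau)^2$, so $b=\tau a$. Then

$$p(r)=\Big(\frac{\varepsilon}{1+\varepsilon}-\sigma\Big)r^2+\frac{(r-a)(r-b)}{ab}$$

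is negative at $a$ and $b$, and Lemma 3.1 applies.

(ii) Let $v$ attain the minimum defining $c$, and put $x_0=x^*-v$. Let $\Delta_0=\tau^m/a$ for any integer $m$. For each $\Delta=\tau^i/a$ with $i\in\mathbb Z$, and each $d\in D$,

$$q(x_0+\Delta d)\ge1-2c\Delta+\Delta^2=1-\sigma+\Big(\Delta-\frac1a\Big)\Big(\Delta-\frac1{\tau a}\Big)\ge\frac1{1+\varepsilon^*}.$$

Let $\lambda=(1+\varepsilon)/(1+\varepsilon^*)$. Set $f(x_0)=\lambda$ and $f=(1+\varepsilon)q$ elsewhere. Then A1 holds and every poll fails.

If $\varepsilon>\varepsilon^*$, then $q<\lambda<(1+\varepsilon)q$ on a ball around $x_0$. Take a smooth $\chi:\mathbb R^n\to[0,1]$ supported in that ball with $\chi(x_0)=1$. The function $f=\chi\lambda+(1-\chi)(1+\varepsilon)q$ has the same two properties. ∎

For coordinate directions and a matrix $H$ with unit diagonal, the substitution $w=Hv$ gives $c^{-2}=\max_{s\in\{\pm1\}^n}s^TH^{-1}s$. This is at least $\operatorname{tr}H^{-1}\ge n$, so the theorem applies whenever $n\ge2$. For $H=I$ and $\tau=2$ it gives $\varepsilon^*=8/(9n-8)$.

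*Example* 3.3. Let $n=1$, $q(x)=x^2$, $D=\{\pm1\}$, and $\tau=2$. Then $a=3/4$ and $b=\max\{3/2,\rho\}$. Since $p(\rho)=\rho(\rho-2)$, Lemma 3.1 applies for all $\varepsilon<3$. In particular, every run on $x^2(2+\sin(\pi/x))$ with $|x_0|\le\Delta_0$ converges to zero.

For $\varepsilon>3$, let $f=(1+\varepsilon)x^2$ except that $f(1)=1$. Start at $1/2$ with $\Delta_0=2^m\ge1$, use no SEARCH or coarsening, and poll $+1$ first, stopping at the first improvement. The run moves to $1$ when $\Delta_k=1/2$ and stays there. The threshold is thus $3$, whereas the formula for $\varepsilon^*$ gives $8$. Some restriction on $c$ is therefore needed in Theorem 3.2.

### 3.3. Nearly closest mesh points.

Assume A3 from here through section 3.5. For $j\ge0$, *stage $j$* begins at the first iteration with $\Delta_k=2^{-j}\Delta_0$ and ends when the mesh size first falls below this value. Its *cost* is the number of new points evaluated during it, with $x_0$ charged to stage 0.

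Even with coarsening, all points evaluated up to the end of stage $j$ lie in

$$M_j=x_0+2^{-j}\Delta_0\mathbb Z^n.$$

The stage ends at an evaluated point none of whose $2n$ neighbors in $M_j$ has a lower value. We put $M_{-1}=\emptyset$.

Fix $j$. Move $x^*$ to the origin and rescale lengths and values so that $M_j$ has spacing one and $|y|^2\le f(y)\le(1+\varepsilon)|y|^2$, where $|\cdot|$ is the Euclidean norm. Then $M_j=u+\mathbb Z^n$, where the $u_i$ are independent and uniform on $(-1/2,1/2)$. We discard the null event that some $u_i$ is $0$ or $\pm1/2$.

For $y=u+z\in M_j$, define the *excess*

$$X(y)=|y|^2-|u|^2=\sum_i(z_i^2+2z_iu_i).$$

Coordinate $i$ is *flipped* if $z_i=-\operatorname{sign}u_i$. It then contributes the *gap* $g_i=1-2|u_i|$. Every other nonzero $z_i$ contributes at least $\max\{|z_i|,z_i^2/2\}$. The gaps are independent and uniform on $(0,1)$.

Every $y\ne u$ has a neighbor of strictly smaller norm. Therefore the set of nearly closest points,

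$$N=\{y\in M_j:X(y)<\varepsilon|u|^2\},$$

is a finite connected subgraph of the mesh.

"With high probability" will mean with probability over $x_0$ tending to one as $n\to\infty$, uniformly in $j$. Let $\psi\ge0$ be bounded and integrable on $[0,\infty)$, and let $\beta\to\infty$ with $n/\beta\to\infty$. Chebyshev's inequality gives, in probability,

$$|u|^2=(1+o(1))\frac n{12},\qquad\sum_i\psi(\beta g_i)=\frac n\beta\Big(\int_0^\infty\psi+o(1)\Big).\tag{3.2}$$

We will use

$$\int_0^\infty\log(1+e^{-t})\,dt=\int_0^\infty\frac{t\,dt}{1+e^t}=\frac{\pi^2}{12}.$$

A *routing of congestion $\gamma$* consists of a probability distribution $\nu$ on $N$ and, for each ordered pair of points in its support, a path in $N$ joining them. It is required that any given point lie on the path between two independent $\nu$-distributed points with probability at most $\gamma$.

**Lemma 3.4.** *Let $\varepsilon\to0$, $n\sqrt\varepsilon\to\infty$, and $\delta>0$. With high probability, $N\cap M_{j-1}=\emptyset$ and $N$ has a routing of congestion at most $n\exp(-(\pi/6-\delta)n\sqrt\varepsilon)$.*

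*Proof.* For $j\ge1$, the first part of (3.2), applied to stage $j-1$, shows that the squared distance from the origin to $M_{j-1}$ is $(1+o(1))n/3$. Points of $N$ have squared norm $(1+o(1))n/12$. This proves the first claim.

Fix $\eta\in(0,1)$ and let $\beta=(1+\eta)\pi/\sqrt\varepsilon$. Identify $\xi\in\{0,1\}^n$ with the mesh point obtained from $u$ by flipping the coordinates with $\xi_i=1$, so that $X(\xi)=\sum_ig_i\xi_i$. Define

$$P(\xi)=e^{-\beta X(\xi)}/Z,\qquad Z=\prod_i(1+e^{-\beta g_i}).$$

Under $P$ the $\xi_i$ are independent, with means $p_i=1/(1+e^{\beta g_i})$. Let $\mu$ and $V$ be the mean and variance of $X$ under $P$. By (3.2),

$$\log Z=(1+o(1))\frac{\pi^2n}{12\beta},\qquad\mu=(1+o(1))\frac{\pi^2n}{12\beta^2},\qquad V\le\sum_ig_i^2e^{-\beta g_i}=O(n/\beta^3).$$

In particular, $V/\mu^2\to0$ and $(1+\eta)\mu<\varepsilon|u|^2$ for large $n$.

Let $A$ be the set of $\xi$ with $|\sum_{i\le l}g_i(\xi_i-p_i)|\le\eta\mu/3$ for all $l$. Kolmogorov's maximal inequality gives $P(A)\ge1/2$ for large $n$. Let $\nu$ be $P$ conditioned on $A$. Join $\xi,\xi'\in A$ through the points

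$$\xi^l=(\xi'_1,\dots,\xi'_l,\xi_{l+1},\dots,\xi_n),\qquad0\le l\le n.$$

Consecutive points are equal or adjacent. Each satisfies $|X(\xi^l)-\mu|\le\eta\mu$, so it lies in $N$ and has $P$-mass at most $e^{-(1-\eta)\beta\mu}/Z$.

If $\xi,\xi'$ are independent with law $P$, then each $\xi^l$ has law $P$. Conditioning both on $A$ multiplies probabilities by at most four. The congestion is therefore at most

$$\frac{4(n+1)e^{-(1-\eta)\beta\mu}}{Z}=4(n+1)\exp\Big(-\Big(\frac{2-\eta}{1+\eta}\cdot\frac\pi{12}+o(1)\Big)n\sqrt\varepsilon\Big).$$

Choosing $\eta$ small finishes the proof. ∎

The next lemma converts a routing into a lower bound. The instance may depend on $x^*$ and $\varepsilon$.

**Lemma 3.5.** *Suppose that $N\cap M_{j-1}=\emptyset$ and that $N$ has a routing of congestion $\gamma$.*

(i) *For every deterministic instance, there is an $f\in C^\infty$ satisfying A1 for which stage $j$ costs at least $1/(2\gamma)$.*

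(ii) *For every randomized instance, there is such an $f$ for which the expected cost is at least $(8\gamma)^{-1/2}$.*

*Proof.* Set $f(y)=(1+\varepsilon)|y|^2$ on $M_j\setminus N$. On $N$ we will use values in the nonempty open interval

$$J=\Big(\max_{y\in N}|y|^2,\ (1+\varepsilon)|u|^2\Big).$$

Every such assignment satisfies A1 on $M_j$. It extends to a $C^\infty$ function satisfying A1, by multiplying $(1+\varepsilon)|y|^2$ by suitable smooth factors near the points of $N$. The earlier stages do not depend on the assignment. No point of $M_j\setminus N$ can end stage $j$, since a neighbor of smaller norm has a smaller value.

(i) Let $T<1/(2\gamma)$ be an integer, and let $Q\subseteq N$ have at most $T$ points. The random path avoids $Q$ with probability greater than $1/2$. Thus $\sum_C\nu(C)^2>1/2$, where $C$ ranges over the components of $N\setminus Q$. Exactly one component $U(Q)$ therefore has mass greater than $1/2$, and $U(Q)$ shrinks as $Q$ grows.

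We answer the first $T$ evaluations of the stage adaptively. Let $Q$ be the set of points of $N$ evaluated so far. We keep $f$ assigned exactly on the complement of $U=U(Q)$, starting from $U=N$.

When an evaluation replaces $U$ by a smaller set $U'$, assign values in $J$ to $U\setminus U'$. Choose them below all earlier values, and strictly increasing with the graph distance to $U'$ within $U$. By induction, every assigned point has a neighbor that has a lower value or is still unassigned.

After $T$ evaluations, or at the end of the stage if that comes first, give the remaining points of $U$ still lower values in $J$. For this $f$, every point evaluated so far has a lower neighbor. The stage thus needs more than $T$ evaluations.

(ii) Let $T=\lfloor(2\gamma)^{-1/2}\rfloor$, and draw $Y_1,\dots,Y_{T+1}$ independently from $\nu$. Form a walk that goes from $u$ to $Y_1$ within $N$ by a fixed rule, and then follows the routing from each $Y_l$ to $Y_{l+1}$.

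Label each point of the walk by the segment number and position of its last occurrence. Give it a value in the lower half of $J$ through a fixed, lexicographically decreasing function of this label. Give the other points of $N$ values in the upper half of $J$ through a fixed increasing function of their norm. Every point of $M_j$ other than $Y_{T+1}$ then has a lower neighbor.

Let $f_t$ be the function built in the same way from the walk stopped at $Y_t$. Fix the random choices of the instance. Consider the fictitious run in which the $t$th evaluation of the stage, at a point $y_t$, is answered by $f_t(y_t)$.

The point $y_t$ depends only on $Y_1,\dots,Y_{t-1}$. It therefore lies on some segment from $Y_l$ to $Y_{l+1}$ with $l\ge t$ with probability at most $T\gamma$. With probability at least $1-T^2\gamma\ge1/2$, this happens for no $t\le T$. In that case the fictitious and true runs agree for $T$ evaluations, and $Y_{T+1}$ has not been evaluated.

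The expected cost is thus at least $(T+1)/2\ge(8\gamma)^{-1/2}$. Averaging over the choices of the instance, some fixed $f$ attains this bound. ∎

*Example* 3.6. For any $\varepsilon>0$, there is an open set of starting points near $x^*+(\Delta_0/2)(1,\dots,1)$ for which $\sum_ig_i<\varepsilon|u|^2$ at stage 0. All $2^n$ flip patterns then belong to $N$. The uniform distribution and the paths above give $\gamma=(n+1)2^{-n}$. The first refinement can therefore cost $2^{n-1}/(n+1)$ evaluations for any deterministic instance, however small the noise.

### 3.4. A matching SEARCH step.

The next strategy knows $n$ and $\varepsilon$, but not $x^*$. It never coarsens the mesh, and it searches only in the first iteration of each stage. Put

$$\kappa=\big\lceil n\varepsilon^{3/4}/\sqrt{\log n}\,\big\rceil,\qquad\beta=\pi/\sqrt\varepsilon.$$

Let $y^0$ be the incumbent at the start of the stage. For each $s\in\{0,\pm1\}^n$ with between $1$ and $\kappa$ nonzero entries, let $L_s=\lceil\sqrt n/|s|\rceil$ and compute

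$$m_s=\frac{f(y^0+L_ss)-f(y^0-L_ss)}{4L_s}.$$

Choose $w$ minimizing $\max_s|m_s-s^Tw|/|s|$. The point $h=y^0-w$ is an estimate of the minimizer. Evaluate $f$ at a mesh point $\hat y$ closest to $h$.

The *deterministic version* ends its SEARCH here. The *randomized version* also evaluates $\lceil\exp(\pi n\sqrt\varepsilon/12)\rceil$ independent draws from the distribution on $M_j$ given by

$$\omega(y)\propto e^{-\beta|y-h|^2}.$$

Both versions then poll until the stage ends.

**Lemma 3.7.** *Let $\varepsilon\log^2n\to0$, $n\sqrt\varepsilon\to\infty$, and $\delta>0$. With high probability, for every $f$ satisfying A1, every $y\in M_j$ with $f(y)\le f(\hat y)$ satisfies*

$$\omega(y)\ge\exp(-(\pi/6+\delta)n\sqrt\varepsilon).$$

*Proof.* The choice of $\kappa$ gives $\kappa/n\to0$ and $\varepsilon n/\kappa\to0$.

*Accuracy of the estimate.* Suppose that $|y^0|\le2\sqrt n$, as is true at stage 0. The points $y^0\pm L_ss$ have norm at most $4\sqrt n$, so the noise at each lies in $[0,16\varepsilon n]$. Hence $|m_s-s^Ty^0|\le4\varepsilon\sqrt n\,|s|$. The choice of $w$ then gives

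$$|s^Th|\le8\varepsilon\sqrt n\,|s|.$$

Thus, for $l\le\kappa$, the sum of the $l$ largest $|h_i|$ is at most $8\varepsilon\sqrt{nl}$. In particular, the $l$th largest is at most $8\varepsilon\sqrt{n/\min\{l,\kappa\}}$ for every $l$. It follows that

$$|h|^2\le64\varepsilon^2n(1+\log\kappa+n/\kappa)=o(\varepsilon n),\tag{3.3}$$

and, for every index set $W$,

$$\sum_{i\in W}|h_i|\le8\varepsilon\sqrt{n\kappa}+8\varepsilon\sqrt{n/\kappa}\,|W|=o(\varepsilon n)+o(\sqrt\varepsilon)|W|.\tag{3.4}$$

By (3.3), $|\hat y|\le(1/2+o(1))\sqrt n$. The last incumbent of the stage has squared norm at most $(1+\varepsilon)|\hat y|^2\le n$. So $|y^0|\le2\sqrt n$ holds again in the units of the next stage. By induction,, (3.3) and (3.4) hold at every stage once $n$ is large.

*Comparison with the excess.* With high probability, at most $2n\sqrt\varepsilon$ gaps are below $\sqrt\varepsilon$. For any $y=u+z\in M_j$, the set $W$ of flipped coordinates then satisfies

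$$|W|\le2n\sqrt\varepsilon+X(y)/\sqrt\varepsilon.$$

The other coordinates satisfy $\sum_{i\notin W}z_i^2\le2X(y)$. Apply (3.4) on $W$, and (3.3) with the Cauchy–Schwarz inequality off $W$. This gives a sequence $\theta\to0$, depending only on $n$ and $\varepsilon$, such that

$$2|h^T(y-u)|\le\theta\,(\varepsilon n+X(y))\qquad\text{for all }y\in M_j.\tag{3.5}$$

Since $|\hat y-h|\le|u-h|$, we have $X(\hat y)\le2h^T(\hat y-u)$, and so $X(\hat y)=o(\varepsilon n)$. If $f(y)\le f(\hat y)$, then

$$X(y)\le\varepsilon|u|^2+(1+\varepsilon)X(\hat y)=(1+o(1))\varepsilon n/12.\tag{3.6}$$

*The weights.* The probability $\omega(y)$ is proportional to $\exp(-\beta X(y)+2\beta h^T(y-u))$. By (3.5) and (3.6), this weight is at least $\exp(-(\pi/12+o(1))n\sqrt\varepsilon)$ when $f(y)\le f(\hat y)$.

With $\beta'=(1-\theta)\beta$, the sum of all the weights is at most

$$e^{\beta\theta\varepsilon n}\sum_{y\in M_j}e^{-\beta'X(y)}\le e^{\beta\theta\varepsilon n}\prod_i\Big(1+e^{-\beta'g_i}+\frac{2e^{-\beta'}}{1-e^{-\beta'}}\Big).$$

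By (3.2) and $e^{-\beta'}=o(\sqrt\varepsilon)$, this is at most $\exp((\pi/12+o(1))n\sqrt\varepsilon)$. Dividing proves the lemma. ∎

### 3.5. Main result.

We now combine the lemmas. The exceptional set of starting points below depends neither on $f$ nor on the instance.

**Theorem 3.8.** *Assume A3. Let $\varepsilon=\varepsilon_n$ satisfy $n\sqrt\varepsilon\to\infty$ and $\varepsilon\log^2n\to0$, and fix $\delta>0$. For any given stage $j$, the following hold with high probability.*

(i) *For every deterministic instance, even one that knows $x^*$, there is an $f\in C^\infty$ satisfying A1 for which stage $j$ costs at least*

$$n^{-1}\exp\big((\pi/6-\delta)n\sqrt\varepsilon\big).$$

(ii) *For the deterministic instance of section 3.4 and every $f$ satisfying A1, stage $j$ costs at most*

$$n\exp\big((\pi/6+\delta)n\sqrt\varepsilon\big).$$

(iii) *Both statements hold for randomized instances and expected cost, with $\pi/12$ in place of $\pi/6$. The upper bound is attained by the randomized instance of section 3.4.*

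*The lower bounds need only $\varepsilon\to0$ in place of $\varepsilon\log^2n\to0$.*

*Proof.* Apply the lemmas with a smaller $\delta$. Constant factors are then absorbed, since $n\sqrt\varepsilon\to\infty$. The lower bounds follow from Lemmas 3.4 and 3.5.

For the upper bounds, computing and evaluating $\hat y$ takes at most

$$(2n+1)^\kappa\le(2n+1)\exp(o(n\sqrt\varepsilon))$$

evaluations. Let $B=\{y\in M_j:f(y)\le f(\hat y)\}$, and let $\omega_0$ be the lower bound in Lemma 3.7. The polls of the stage are centered at distinct points of $B$, and each costs at most $2n$ evaluations. Since $|B|\le1/\omega_0$, statement (ii) follows.

For the randomized version, let $m$ be the number of draws and condition on everything that precedes them. Let $\ell$ be the number of mesh points with a lower value than the incumbent after the SEARCH. If $\ell\ge t$, all draws missed the $t$ best points of $B$, with ties ordered in advance. This has probability at most $e^{-tm\omega_0}$. Hence $\mathbb E\ell\le1/(m\omega_0)$.

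At most $\ell+1$ polls follow. The draws and polls thus have expected cost at most $m+2n(1+1/(m\omega_0))$, which gives the bound in (iii). ∎

**Corollary 3.9.** *Assume A3 and consider any given stage. If $\varepsilon=O((\log n/n)^2)$, some deterministic instance has cost $n^{O(1)}$ for all $f$ satisfying A1, with high probability. If $n\sqrt\varepsilon/\log n\to\infty$, then with high probability every instance has superpolynomial expected cost for some $f\in C^\infty$ satisfying A1.*

*Proof.* The class defined by A1 grows with $\varepsilon$. Apply the upper bound at noise level $C(\log n/n)^2$, and the lower bound at level $\min\{\varepsilon,1/n\}$. ∎

These lower bounds also limit accuracy. Until stage $j$ ends, the algorithm cannot evaluate any point closer to $x^*$ than the nearest point of $M_j$.

### 3.6. Two further instances.

Polling alone already has polynomial cost up to noise levels within a logarithmic factor of the limit in Corollary 3.9.

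**Proposition 3.10.** *Assume A3, $n\ge2$, and $\varepsilon\le4/(9n)$. Use empty SEARCH steps and no coarsening. The cost of each stage, maximized over all $f$ satisfying A1 and all polling orders, is bounded by a function of $x_0$ with mean at most $1+2n(2n+1)e^{9\varepsilon n^2/4}$.*

*Proof.* Lemma 3.1 gives $|y|^2\le9n/4$ at every iterate. An accepted step therefore raises $|y|^2$ by less than $t=9\varepsilon n/4\le1$. Let $K=\{i:g_i<t\}$. The only accepted steps that move a coordinate away from $u_i$ are flips with $i\in K$.

At the start of the stage, $\|y-u\|_1\le2n$. Hence at most $2n$ accepted steps do anything other than flip or unflip a coordinate in $K$. Between those steps there are at most $2^{|K|}$ distinct incumbents. The cost is at most $1+2n(2n+1)2^{|K|}$, and $\mathbb E\,2^{|K|}=(1+t)^n\le e^{nt}$. ∎

The obstruction disappears if the poll directions are long compared with the mesh spacing. The next instance combines that separation, familiar from mesh adaptive direct search [4], with a central difference step as in implicit filtering [8].

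**Proposition 3.11.** *Assume A1 with $H=I$ and $\varepsilon\le1/(8\sqrt n)$. Let $\tau=2$, $L=\lceil3\sqrt n\rceil$, $D=\{\pm e_i,\pm Le_i\}_{i\le n}$, and $D_k=\{\pm Le_i\}_{i\le n}$. There is an instance for which, whenever $f(x_0)\le n\Delta_0^2$, each stage $j$ costs at most $2n+1$ and ends with $f(x_k)\le n4^{-j}\Delta_0^2$.*

*Proof.* Use no coarsening, and work in the units of the stage. Suppose that a poll is centered at $y$ with $f(y)\le n$. All poll points have norm at least $2\sqrt n$, so the poll fails. Its values give

$$w_i=\frac{f(y+Le_i)-f(y-Le_i)}{4L},\qquad|w_i-y_i|\le\frac{\varepsilon(L+\sqrt n)^2}{4L}\le\frac{25}{16}\varepsilon\sqrt n\le\frac{25}{128}.$$

After the refinement, let the SEARCH evaluate only a mesh point closest to $y-w$. In the new units its coordinates have magnitude at most $1/2+25/64$. Its value is therefore at most $\frac98(\frac{57}{64})^2n<n$. The next poll again has a center with value at most $n$, and the result follows by induction. ∎

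For the sphere function and mesh halving, the results give the following hierarchy. Items (i)–(iii) assume A3.

(i) For $\varepsilon=O(\log n/n^2)$, polling without coarsening refines the mesh at polynomial expected cost.

(ii) A suitable SEARCH step gives polynomial cost with high probability up to $\varepsilon=O((\log n/n)^2)$. No SEARCH step extends this range.

(iii) For $\varepsilon=\alpha/n$ with $0<\alpha\le8/9$, every run converges. Yet the best deterministic worst-case cost of a stage is $\exp((\pi/6+o(1))\sqrt{\alpha n})$ with high probability.

(iv) For $n\ge2$ and $\varepsilon\ge8/(9n-8)$, coordinate polling alone can be trapped, even with an arbitrarily large initial mesh size.

(v) With longer poll directions and a large enough initial mesh size, $2n+1$ evaluations per refinement suffice up to $\varepsilon=1/(8\sqrt n)$.

## 4. Concluding remarks.

Mesh local optimizers supply the optimality conditions in [3]. Under relative noise, finding one can be much harder than solving the original problem. By Proposition 3.11, the functions in item (iii) are easy to minimize when $n$ is large. Their difficulty for coordinate GPS comes from having to settle comparisons among nearly tied points before the mesh may be refined.

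The cost bounds are for worst-case noise. The hard function may depend on the starting point, the stage, and the instance, and its derivatives are not bounded uniformly. At stage 0 the dependence on the starting point can be removed if smoothness is given up, since distinct points of a half-open cube of side $\Delta_0$ generate disjoint meshes.

We have not determined the exact cost exponent for empty SEARCH steps, or for direction sets other than an $H$-orthonormal basis and its negative. The exact convergence threshold for directions of unequal length also remains open.
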